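# EXACT CONVERGENCE OF MARKOV CHAINS WITH PRESCRIBED FLOWS

Claude

*Autonomous unpublished manuscript*

ABSTRACT It is shown that a Markov chain satisfying the strong Doeblin condition $r^s(y|x)\ge a_s\pi(y)$ may be replaced by a chain that has distribution exactly $\pi$, from every initial state, after at most $Ks/a_s$ steps. The constant $K$ is universal. If $\pi$ has no atoms, the new chain lives on the same state space and has the same stationary flows between the cells of any prescribed countable partition. On a discrete state space it is a lift of the old chain. The least possible number of steps is determined up to the factor $K$. A finite, irreducible and aperiodic chain has a finite lift that converges exactly if and only if it can stay in some state, and the same bound then holds. For a finite partition and a chain in detailed balance, the new transition density can be bounded relative to $\pi$ if and only if the graph of the flows has a loop or a triangle.

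MATHEMATICS SUBJECT CLASSIFICATION 60J05, 60J10, 65C05

KEY WORDS Markov chain, strong Doeblin condition, finite convergence time, lifting.

## 1. INTRODUCTION

A Markov chain used for simulation is normally stopped when it is close to its limiting density $\pi$. Holden (1999) bounds the remaining error under the strong Doeblin condition $r^s(y|x)\ge a_s\pi(y)$: every $s$ steps multiply the relative supremum error by at most $1-a_s$. He notes that the error is gone after $s$ steps if $r^s\equiv\pi$, and also that many moves of a typical chain have $r(y|x)=0$. The question studied here is whether such forbidden moves exclude the extreme value $a_s=1$, and how many steps it takes to reach it.

This paper shows that the cost is a constant factor. Let $r$ satisfy the strong Doeblin condition, assume that $\pi$ has no atoms, and divide the state space into countably many cells, as small as one likes. There is a time-homogeneous transition density $\tilde r$ that moves between any two cells exactly as often as $r$ does in equilibrium, and that satisfies $\tilde r^n\equiv\pi$ for some $n\le Ks/a_s$. The constant $K$ does not depend on the chain or on the partition. On a discrete state space the same is achieved by a lift, i.e. by splitting each state into several copies.

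For a finite chain, finitely many copies suffice precisely when some state has a positive holding probability. If such a chain also satisfies detailed balance, then one of its finite lifts converges exactly, within a constant times the best total variation mixing time of any lift. These are existence results. The constant is large, the construction uses full knowledge of $\pi$, and no attempt is made to keep the number of copies small.

Finite chains that converge in finitely many steps were studied by Brosh and Gerchak (1978) and Lindqvist (1981). Lifts were introduced by Diaconis, Holmes and Neal (2000). Chen, Lovász and Pak (1999) determined the best mixing time of a lift in terms of multicommodity flows. Their lifts converge geometrically, and the idea of routing the chain along the paths of a flow is taken from them. Apers, Ticozzi and Sarlette (2017) obtain exact convergence, but with a reducible lift started from specially prepared states. The lifts in this paper are irreducible and converge exactly from every state.

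The main difficulty is that a chain which follows prepared paths needs a clock, and the clock must also forget its initial state exactly. This is related to the finitely dependent colourings of Holroyd and Liggett (2016), who also obtain finitely dependent processes on finite aperiodic graphs. They do not prescribe flows, and their processes are not given by chains that converge exactly. Holroyd, Hutchcroft and Levy (2017) give a countable chain without holding that is stationary after two steps, and they propose such chains, on compact spaces, as a source of colourings. A chain with a finite colouring is needed here as a tool and is constructed in Lemma 1. Its telescoping sum is modelled on the matrix with square zero and non-zero trace of Davie (1973).

## 2. FLOWS AND LIFTS

Let $\Omega$ be a Borel subset of $\mathbb R^d$ or a countable set, with a measure $\mu$. Let $r$ be a transition density, possibly including point masses, with an invariant probability density $\pi>0$. The strong Doeblin condition is that for some $s\ge1$ and $a_s>0$
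$$r^s(y|x)\ge a_s\pi(y)\qquad\text{for all }x,y\in\Omega.\tag{1}$$
The density *converges exactly in $n$ steps* if $r^n(y|x)=\pi(y)$ for all $x,y$.

A *flow* on a countable set $I$ is a probability distribution $F$ on $I\times I$ whose two marginals are equal and positive. They are denoted by $\pi_i$. A pair with $F_{ij}>0$ is an *edge*, and it is a *loop* if $i=j$. For a partition of $\Omega$ into cells $C_i$ of positive measure, the flow of $r$ is
$$F_{ij}=\int_{C_i}\int_{C_j}\pi(x)r(y|x)\,d\mu(y)\,d\mu(x).$$

In the constructions, a *chain* is a stationary Markov chain $(Z_t)_{t\in\mathbb Z}$ on a countable set, all of whose states have positive probability. It is *$n$-exact* if $Z_0$ and $Z_n$ are independent, i.e. if every row of the $n$th power of its transition matrix is the stationary distribution. It is *exact* if this holds for some $n$.

A *lift* of $F$ is a chain $U$ together with a map $\phi$ into $I$ such that $(\phi(U_0),\phi(U_1))$ has distribution $F$. Its transition matrix and stationary distribution are denoted by $\hat P$ and $\hat\pi$. The lift is *finite* if it has finitely many states, and *bounded* if $\hat P(u,v)/\hat\pi(v)$ is bounded.

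Let $\Gamma$ be the distribution of a random path $(\gamma_0,\dots,\gamma_s)$ in $I$. Write $N(\Gamma)_{ij}$ for its expected number of steps from $i$ to $j$. The row sums of $N(\Gamma)$ minus its column sums equal the distribution of $\gamma_0$ minus that of $\gamma_s$.

Define $L=L(F)$ as the infimum of all $\lambda$ for which there exist $s\ge1$ and $\Gamma$ with
$$\gamma_0,\gamma_s\text{ independent with distribution }(\pi_i),\qquad N(\Gamma)\le\lambda F.\tag{2}$$
Summation over all pairs gives $1\le s\le\lambda$. The number $L$ is a variant, with paths of fixed length, of the flow parameter of Chen, Lovász and Pak (1999).

PROPOSITION 1.

(i) If $F$ is the flow of a density or of a lift that satisfies (1), then $L\le s/a_s$. In particular, an $n$-exact lift has $n\ge L$.

(ii) Assume that $F$ is symmetric. If some lift is within total variation distance $1/4$ of $\hat\pi$ after $t\ge1$ steps from every state, then $L\le8t$.

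PROOF Suppose that each step of a random path $(Y_0,\dots,Y_s)$ has distribution $F$, and that $\mathbb P(Y_0=i,Y_s=j)\ge a\pi_i\pi_j$. Reweight the paths from $i$ to $j$ by $\pi_i\pi_j/\mathbb P(Y_0=i,Y_s=j)\le1/a$. This gives (2) with $\lambda=s/a$, and proves (i).

For (ii), let $(U'_0,\dots,U'_t)$ be a conditionally independent copy of $(U_0,\dots,U_t)$ given $U_t$. The Cauchy–Schwarz inequality, used as in Lemma 19.3 of Levin, Peres and Wilmer (2009), gives
$$\frac{\mathbb P(U_0=u,U_0'=u')}{\hat\pi(u)\hat\pi(u')}=\sum_v\frac{\hat P^t(u,v)\hat P^t(u',v)}{\hat\pi(v)}\ge\Big(\sum_v\min\{\hat P^t(u,v),\hat P^t(u',v)\}\Big)^2\ge\frac14.$$
Since $F$ is symmetric, the first part applies to the image under $\phi$ of $U_0,\dots,U_t,U'_{t-1},\dots,U'_0$. □

The next proposition builds new exact chains from old ones.

PROPOSITION 2. Let $Z$ be $n$-exact, with transition matrix $P$.

(i) The chain of windows $(Z_{t-\ell},\dots,Z_{t+\ell})$ is $(n+2\ell)$-exact.

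(ii) Let each state $z$ carry a distribution $\rho_z$ on a countable set. Let each possible transition $(z,z')$ carry a stochastic matrix $T_{zz'}$ with $\rho_zT_{zz'}=\rho_{z'}$. Assume that the product of these matrices along every possible path of $n$ steps has identical rows. Then the chain with transition probabilities $P(z,z')T_{zz'}(f,f')$ and stationary distribution $\mathbb P(Z_0=z)\rho_z(f)$ is $n$-exact.

PROOF The Markov property shows that $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge n}$ are independent, which gives (i). In (ii), the common row of the product along a path ending in $z'$ must be $\rho_{z'}$. Summation over the paths gives the $n$-step probability $P^n(z,z')\rho_{z'}(f')$, which is the stationary one. □

## 3. A CLOCK

Put $b=1000$ and $q=2(b+1)$.

LEMMA 1. For each $\varepsilon\in[0,1)$ there are a 2-exact chain $W$ and a map $\chi$ from its states to $q$ colours such that $\mathbb P(\chi(W_0)=\chi(W_1))\le\varepsilon$. Under its stationary distribution $\sigma$ the colours are equally likely. If $\varepsilon>0$, the chain is finite. If $\varepsilon=0$, its transition probabilities lie between $\sigma(x')/4$ and $2\sigma(x')$ for all states $x,x'$ of different colours.

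PROOF *The states.* Let $\Delta_k$ be the vertex set of a regular simplex in $\mathbb R^{b^k}$. It consists of $b^k+1$ unit vectors with mutual inner products $-b^{-k}$. A uniformly chosen vertex has mean zero and covariance $b^{-k}\mathrm{Id}$. A colour is a pair $\chi=(w,e)$ with $w\in\{(1,0),(0,1)\}$ and $e\in\Delta_1$. Identify $\mathbb R^b\otimes\mathbb R^{b^{k-1}}$ with $\mathbb R^{b^k}$, and put $\Delta_{0,\chi}=\{1\}$.

For $k\ge1$ choose rotated copies $\Delta_{k,\chi}$ of $\Delta_k$ such that every $z\in\Delta_{k,\chi}$ satisfies, for all colours $\chi'=(w',e')\ne\chi$,
$$|\langle z,z'\rangle|\le4^{-k}\ \ (z'\in\Delta_{k,\chi'}),\qquad|\langle z,e'\otimes z'\rangle|\le4^{-k}\ \ (z'\in\Delta_{k-1,\chi'}).\tag{3}$$
To see that this is possible, choose the copies one at a time, in increasing order of $k$. Each must be compared with at most $2q(b^k+1)$ unit vectors that are already fixed. A coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $t$ with probability at most $e^{-Dt^2/2}$; see Ball (1997), Lemma 2.2. A uniformly random rotation therefore fails with probability at most
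$$4q(b^k+1)^2\exp\big(-(b/16)^k/2\big)<1.$$

Let $M=\infty$ if $\varepsilon=0$. Otherwise take a finite $M$ with $(2/b)^M\le\varepsilon$. Put $p_k=2^{-k}$ for $1\le k<M$, and $p_M=2^{1-M}$ if $M$ is finite. A state is a triple $x=(\chi,k,z)$ with $k$ finite, $1\le k\le M$ and $z\in\Delta_{k,\chi}$. Under $\sigma$ the colour is uniform, $k$ is independent of it with distribution $(p_k)$, and $z$ is then uniform.

*The transition matrix.* Define $\zeta_j(x)\in\mathbb R^{b^j}$ by $\zeta_0=1$, $\zeta_k=z/\sqrt{p_k}$, and $\zeta_j=0$ otherwise. Conditionally on the colour, $\mathbb E\,\zeta_j\zeta_l^T$ is $b^{-j}\mathrm{Id}$ for $j=l$ and zero for $j\ne l$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle. For $0\le j<M$ put
$$v_j=w\otimes e\otimes\zeta_j,\qquad u_j=Jw\otimes\zeta_{j+1},$$
and let
$$h(x,x')=1-\sum_{0\le j<M}\big\langle v_j(x)+u_j(x),\,v_j(x')-u_j(x')\big\rangle.$$
When either argument is fixed, only finitely many terms are non-zero.

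All $v_j$ and $u_j$ have mean zero under $\sigma$. The matrices $\mathbb E\,v_jv_l^T$ and $\mathbb E\,u_ju_l^T$ both equal $\frac12b^{-j-1}\mathrm{Id}$ for $j=l$, and both vanish for $j\ne l$. Further, $\mathbb E\,v_ju_l^T=0$, because the conditional expectation given the colour is linear in $e$, and $e$ has mean zero and is independent of $w$. Hence $\mathbb E(v_j-u_j)(v_l+u_l)^T=0$ for all $j,l$. This gives
$$\sum_yh(x,y)\sigma(y)=\sum_y\sigma(y)h(y,x')=\sum_yh(x,y)\sigma(y)h(y,x')=1.\tag{4}$$
The same identities hold for $h_\varepsilon=\varepsilon+(1-\varepsilon)h$. If $h_\varepsilon\ge0$, they show that $h_\varepsilon(x,x')\sigma(x')$ is the transition matrix of a 2-exact chain.

*Positivity.* Write $t_j=\langle\zeta_j(x),\zeta_j(x')\rangle$ and $t_\infty=0$. If $w=w'$, the mixed terms in $h$ vanish and
$$h(x,x')=(1-\langle e,e'\rangle)\sum_{0\le j<M}t_j+t_M.$$
For equal colours this is $t_M\ge-(2/b)^M$, so $h_\varepsilon\ge0$. Since $t_M$ has mean zero under $\sigma\times\sigma$ given the colours, a colour is repeated with probability $\varepsilon/q$.

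If $w=w'$ and $e\ne e'$, then $1-\langle e,e'\rangle=1+1/b$ and $t_0=1$. At most one other $t_j$ is non-zero, and (3) gives $|t_j|\le2^{-j}$. Hence $1/2\le h\le2$.

If $w\ne w'$, only the mixed terms remain. They are
$$\pm\langle\zeta_{j+1}(x),e'\otimes\zeta_j(x')\rangle\quad\text{and}\quad\pm\langle e\otimes\zeta_j(x),\zeta_{j+1}(x')\rangle.$$
By (3) each is at most $2^{-j-3/2}$ in absolute value. At most two of them are non-zero, and there are two only when $\{k,k'\}$ is $\{1\}$ or $\{1,2\}$. Hence $|h-1|\le2^{-1/2}$. □

A *clock of scale $m$* is a chain with a set of marked states such that the marked times, called *ticks*, are never more than $2m$ apart. The interval from one tick to the next is a *gap*. A gap is *short* if its length is less than $m$. The *defect* of the clock is the probability that a short gap starts at time $0$.

LEMMA 2. Let $m$ be a power of two and $\delta\ge0$. There is a $10^4m$-exact clock of scale $m$ with defect at most $\delta$. If $\delta>0$, it may be chosen finite.

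The use of a colouring to thin out a set of markers is standard; see Holroyd, Schramm and Wilson (2017). It is repeated here on all scales, so that the costs form a geometric series.

PROOF For $m=1$ take the chain with one marked state. Assume the lemma for $m$. Let $Z$ be such a clock with defect at most $\delta/(4m)$, and let $W$ be given by Lemma 1 with $\varepsilon=\min\{\delta,1\}/2$.

Attach to $Z$ a copy of $W$ that moves only at the ticks. That is, use Proposition 2(ii) with $\rho_z=\sigma$, where $T_{zz'}$ is the transition matrix of $W$ if $z'$ is marked and the identity otherwise. Any $4m$ steps contain two ticks, so the combined chain is $10^4m$-exact. Every tick now has a colour.

Order the colours, and select a tick unless a neighbouring tick of smaller colour is selected. This decision depends only on the times within distance $2m(q-1)$. Every tick that is not selected has a selected neighbour, so successive selected ticks are at most $6m$ apart. Whenever they are more than $4m$ apart, add the midpoint, rounded down. The selected and the added times are the new ticks, and they are at most $4m$ apart.

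The two halves of a divided gap have length at least $2m$. Hence a new gap of length less than $2m$ either joins two neighbouring old ticks of the same colour, or contains a short old gap. The new defect is therefore at most $\varepsilon+2m\cdot\delta/(4m)\le\delta$.

Whether a time is a new tick is determined by the window of radius $2m(q+2)$ around it. By Proposition 2(i), the chain of these windows is a clock of scale $2m$ that is exact after $10^4m+4m(q+2)\le10^4\cdot2m$ steps. It is finite if $Z$ and $W$ are finite. □

## 4. EXACT CONVERGENCE

Put $K=2\cdot10^5$.

THEOREM 1. Every flow $F$ on a countable set with $L<\infty$ has an $n$-exact lift with $n\le KL$. No lift is $n$-exact with $n<L$.

Together with Proposition 1, the theorem says that a lift which satisfies (1) can be replaced by one that converges exactly in $Ks/a_s$ steps. The dependence on $a_s$ cannot be improved. The two-state chain that changes state with probability $a/2$ satisfies (1) with $a_1=a$. It has $F_{12}=a/4$, while (2) forces $N(\Gamma)_{12}\ge1/4$. Hence $L=1/a$.

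The lift itself cannot satisfy detailed balance unless it is 1-exact, since a self-adjoint nilpotent operator is zero.

PROOF The lower bound is Proposition 1(i). Let $m$ be the least power of two with $m>8L$, so that $m\le16L$. Choose $s$, $\Gamma$ and $\lambda\le m/8$ satisfying (2). Take a clock of scale $m$ with defect zero, and replace it by its chain $Z$ of windows of radius $4m$. Then $Z$ is $n$-exact with $n=10008m\le KL$. The state $Z_t$ determines the gap $[t_0,t_1)$ that contains $t$, relative to $t$, and also the two neighbouring gaps.

*Filling the gaps.* Suppose that each gap, of length $g$ say, is given a distribution on paths $(\gamma_0,\dots,\gamma_g)$ in $I$. Assume that this distribution can be read from $Z_t$ for each $t$ in the gap, and that

(a) the two ends of the path are independent;

(b) the last point has the same distribution as the first point for the next gap.

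Attach to $Z_t$ a path for the current gap. The path is kept during the gap. At a tick a new path is drawn, conditionally on starting where the old one ended.

By (b), these transitions satisfy $\rho_zT_{zz'}=\rho_{z'}$. By (a), the path drawn at the second of two ticks is independent of the path held before the first. Proposition 2(ii) shows that the resulting chain $U$ is $n$-exact.

Put $\phi(U_t)=\gamma_{t-t_0}$. Let $\theta_\Lambda$ be the probability that a gap with path distribution $\Lambda$ starts at time $0$. By stationarity, the distribution of $(\phi(U_0),\phi(U_1))$ is
$$\sum_\Lambda\theta_\Lambda N(\Lambda).\tag{5}$$
It remains to choose the paths so that (5) equals $F$.

*Choosing the paths.* Let $\theta$ be the probability of a tick at time $0$. All gaps have length at least $m$, so $\theta\le1/m$ and $s\theta\le1/8$. The set $\mathcal S$ of probability vectors $\nu$ on $I$ with $\nu_i\le2\pi_i$ is convex and compact in $\ell^1$.

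For $\nu\in\mathcal S$, let $\Gamma^\nu$ be $\Gamma$ reweighted by $\nu_{\gamma_0}\nu_{\gamma_s}/(\pi_{\gamma_0}\pi_{\gamma_s})\le4$. Under $\Gamma^\nu$ the ends are independent with distribution $\nu$. The matrix $G^\nu=N(\Gamma^\nu)$ therefore has equal row and column sums. It has total mass $s$, it is continuous in $\nu$, and
$$\theta G^\nu\le4\lambda\theta F\le F/2.$$
Hence
$$H^\nu=\frac{F-\theta G^\nu}{1-s\theta}$$
is a flow with $F/2\le H^\nu\le2F$, and its marginal belongs to $\mathcal S$. By Schauder's fixed point theorem there is a $\nu\in\mathcal S$ that equals the marginal of $H^\nu$.

In a gap of length $g$, take a path from $\Gamma^\nu$ and continue it for $g-s$ steps with the transition matrix $H^\nu_{ij}/\nu_i$. This matrix preserves $\nu$, so the two ends are independent with distribution $\nu$. Thus (a) and (b) hold. The expected numbers of steps are $G^\nu+(g-s)H^\nu$. If $\theta_g$ is the probability that a gap of length $g$ starts at time $0$, then $\sum\theta_g=\theta$ and $\sum g\theta_g=1$. Hence (5) equals $\theta G^\nu+(1-s\theta)H^\nu=F$. □

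When $\pi$ has no atoms, the state space does not have to be enlarged.

COROLLARY 1. Assume that $\pi\,d\mu$ has no atoms, and let $\{C_i\}$ be a countable partition of $\Omega$ into cells of positive measure. Let $F$ be a flow with marginals $\pi(C_i)$ and $L<\infty$. Then $F$ is the flow of a transition density $\tilde r$ that converges exactly to $\pi$ in at most $KL$ steps. This density vanishes on $C_i\times C_j$ whenever $F_{ij}=0$.

In particular, if $r$ satisfies (1), there is such a density with the same flow as $r$ that converges exactly in at most $Ks/a_s$ steps.

For example, suppose that $r$ satisfies (1) and makes no step longer than $c$. For any $\varepsilon>0$, cells of small diameter give a density $\tilde r$ that makes no step longer than $c+\varepsilon$. The bound $Ks/a_s$ does not depend on $\varepsilon$.

PROOF Take the lift in Theorem 1. Since there are no atoms, each $C_i$ may be divided into sets $D_u$, $u\in\phi^{-1}(i)$, with $\pi(D_u)=\hat\pi(u)$. Define
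$$\tilde r(y|x)=\pi(y)\frac{\hat P(u,v)}{\hat\pi(v)}\qquad\text{for }x\in D_u,\ y\in D_v.\tag{6}$$
This density has flow $F$. By induction, $\tilde r^n$ is given by (6) with $\hat P^n$ in place of $\hat P$, and so $\tilde r^n\equiv\pi$. The last statement follows from Proposition 1(i). □

## 5. FINITE LIFTS AND BOUNDED DENSITIES

In this section $I$ is finite. Then $L<\infty$ if and only if the matrix $F_{ij}/\pi_i$ is irreducible and aperiodic. The lift in Theorem 1 is still infinite, and whether this can be avoided depends on the short cycles of $F$. A *triangle* is a set of three distinct points joined pairwise by edges.

THEOREM 2. Let $I$ be finite and $L<\infty$.

(i) The flow $F$ has a finite exact lift if and only if it has a loop.

(ii) Assume that $F_{ij}>0$ implies $F_{ji}>0$. Then $F$ has a bounded exact lift if and only if it has a loop or a triangle.

In both cases the lift, when it exists, may be chosen $n$-exact with $n\le KL$.

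A single loop is enough, however small its probability, and that probability affects the bound only through $L$. For symmetric $F$ with a loop, Proposition 1(ii) gives a finite lift that converges exactly within $8K$ times the total variation mixing time of any other lift. This applies to every irreducible Metropolis–Hastings chain on a finite set that sometimes rejects a proposal.

PROOF *Necessity.* For a finite exact lift, all eigenvalues of $\hat P$ are zero except for a simple eigenvalue $1$. Hence the trace is $1$, so $\hat P(u,u)>0$ for some $u$, and $F$ has a loop.

For (ii), consider more generally an exactly converging transition density with flow $F$ whose ratio $h(x,y)$ to the stationary density is square integrable. Let $T$ be the Hilbert–Schmidt operator with kernel $h$, and let $\Pi$ be the projection on the constants. Then $T^3-\Pi=(T-\Pi)^3$ is nilpotent and of trace class. By Lidskii's theorem, the trace of such an operator is the sum of its eigenvalues, which is zero; see Simon (2005), Chapter 3. Integration with respect to the stationary distribution gives
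$$\iiint h(x,y)h(y,z)h(z,x)=\operatorname{tr}T^3=1.$$
Thus $F_{ij}F_{jk}F_{ki}>0$ for some $i,j,k$. This gives a loop or a triangle.

*A background path.* For sufficiency, choose $m$, $s$, $\Gamma$ and $\lambda$ as in the proof of Theorem 1. The clock will now be finite, and so may have short gaps. During these the lift follows a background path $(y_t)$ along the edges of $F$.

If there is a loop at $o$, let $y_t=o$ and let $V$ be the chain with one state.

Otherwise take a triangle, and the chain $W$ of Lemma 1 with $\varepsilon=0$. Treat the times in increasing order of their colours $\chi(W_t)$. Let $y_t$ be the first vertex of the triangle that has not been given to $t-1$ or $t+1$. Then $y_t\ne y_{t+1}$, and $y_t$ depends only on the colours within distance $q$ of $t$. With $\ell=q+2m$, put
$$V_t=\big(W_{t+\ell},\chi(W_{t+\ell-1}),\dots,\chi(W_{t-\ell})\big).$$
This is a Markov chain, and it is $(2+2\ell)$-exact by Proposition 2(i).

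In both cases $V_t$ determines $y_{t-2m},\dots,y_{t+2m}$.

*Filling the gaps.* Take a finite clock of scale $m$ with defect at most $\delta$, independent of $V$. Let $Z$ be its chain of windows of radius $4m$. The pair $(Z,V)$ is $n$-exact with $n=10008m$.

Call a tick *bad* if it is an end of a short gap. Call a gap *regular* if neither of its ends is bad. Let $\theta\le1/m$ be the probability that a regular gap starts at time $0$, and let $\eta$ be the probability that time $0$ lies in a gap that is not regular. Then $\eta\le6m\delta$. Choose $\delta>0$ so small that $\eta\le F_{ij}/4$ for every edge.

Given $\nu\in\mathcal S$, prescribe the distribution $\nu$ at ticks that are not bad, and the point $y_t$ at a bad tick $t$. In a short gap, follow $y$. In any other gap that is not regular, draw the two ends independently and join them by a fixed path along edges, of the required length. Such a path exists, because (2) joins any two points by $s$ edges, and hence by any larger number of edges.

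Let $B^\nu$ be the contribution to (5) of the gaps that are not regular. It is continuous in $\nu$, is supported by the edges, and has total mass $\eta$. Its row sums equal its column sums. Indeed, each tick ends one gap and starts the next, so the differences between first and last distributions sum to zero over all gaps, and the difference for a regular gap is zero.

With $\beta=1-\eta-s\theta\ge5/8$, the matrix
$$H^\nu=\frac{F-\theta G^\nu-B^\nu}{\beta}$$
is therefore a flow with $F/4\le H^\nu\le2F$. As before, choose $\nu$ equal to the marginal of $H^\nu$, and fill the regular gaps using $\Gamma^\nu$ and $H^\nu$. Conditions (a) and (b) hold with $(Z,V)$ in place of $Z$. The result is an $n$-exact chain whose flow is $\theta G^\nu+\beta H^\nu+B^\nu=F$.

*The size of the lift.* In the case of a loop all components are finite, so the lift is finite and hence bounded.

In the case of a triangle, a state $u'$ consists of a state $x'$ of $W$ and a component with finitely many values. Lemma 1 gives $\hat P(u,u')\le2\sigma(x')$. It also shows that, given $W_t$, each colour other than $\chi(W_t)$ has probability at least $1/(4q)$ at time $t-1$. Hence every possible value of $V_t$ with first entry $x'$ has probability at least $(4q)^{-2\ell}\sigma(x')$.

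The number $\hat\pi(u')$ is this probability multiplied by the probability of the clock state and the conditional probability of the path. The last two factors take only finitely many positive values, since the path depends on $V_t$ only through the colours. Thus $\hat P(u,u')/\hat\pi(u')$ is bounded. □

COROLLARY 2. Assume that $\pi\,d\mu$ has no atoms, that the partition is finite, and that $r$ satisfies (1) and detailed balance. If the flow of $r$ has a loop or a triangle, the density in Corollary 1 may be chosen with $\tilde r(y|x)/\pi(y)$ bounded. Otherwise this ratio is not square integrable with respect to $\pi\times\pi$ for any exactly converging density with the same flow.

PROOF Detailed balance makes $F$ symmetric. Apply (6) to the lift in Theorem 2. The second statement is the trace argument above. □

## 6. SOME EXAMPLES

EXAMPLE 1. Let $\Omega$ be the circle of length $1$, let $\pi\equiv1$, and allow only steps shorter than $c/2$, where $0<c<1$. Example 1 of Holden (1999), with $d=0$, takes the step to be uniform. That chain has the eigenvalue $\sin(\pi c)/(\pi c)$. By Corollary 2 of that paper it never converges exactly, and it needs order $c^{-2}$ steps to reach $a_s\ge1/2$.

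Divide the circle into $k=\lceil4/c\rceil$ equal half-open arcs, and put $F_{ii}=1/(2k)$ and $F_{i,i\pm1}=1/(4k)$. Consider a path of $k$ steps that starts uniformly, moves forward a uniform number of times between $0$ and $k-1$, and then stays. It satisfies (2) with $\lambda=2k$.

Theorem 2(i) and (6) give a density that is constant on finitely many rectangles, makes only steps shorter than $c/2$, and satisfies $\tilde r^n\equiv1$ for some $n\le2K\lceil4/c\rceil$. The order $1/c$ is optimal, since at least $1/c$ steps are needed to reach the opposite point.

EXAMPLE 2. Divide the circle into an odd number $k\ge3$ of equal arcs. Let the chain jump to a uniform point in one of the two neighbouring arcs, each with probability $1/2$. For every such $k$ there is an exactly converging density with the same flow. For $k=3$ it may be chosen bounded, but it cannot be constant on finitely many rectangles. For $k\ge5$ it cannot even be square integrable.

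EXAMPLE 3. The obvious way to obtain exact convergence is to let the position be a function of the last $n$ terms of an independent, identically distributed sequence $(\xi_t)$. This example shows that such chains cannot give the bound in Theorem 2.

Consider the random walk with holding probability $1/2$ on the complete bipartite graph with $k$ vertices on each side. It satisfies (1) with $a_2=1/2$, so $L\le4$. By Theorem 2 it has a finite lift that converges exactly in at most $4K$ steps, for every $k$.

Suppose that $f(\xi_{t+1},\dots,\xi_{t+n})$ has the same flow. We use the Ramsey argument that rules out such representations of proper colourings; see Holroyd and Liggett (2016). Colour each increasing $n$-tuple of indices in $\{1,\dots,R\}$ by the side to which $f$ sends the corresponding variables. For a suitable $R=R(n)$ there are always $2n$ indices all of whose increasing $n$-tuples have the same colour.

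Along these indices, successive windows almost surely give equal or adjacent vertices. The vertices lie on the same side, so they are all equal. In particular, the first $n$ and the last $n$ indices give the same vertex. For a fixed set of $2n$ indices this has probability $1/(2k)$. Hence $2k\le\binom{R(n)}{2n}$, which forces $n\to\infty$ when $k\to\infty$.
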